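\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Nst}{N_{\mathrm{st}}}
\newcommand{\Nloc}{N_{\mathrm{loc}}}

\title{On the Cost of an Unknown Geometry in\\ Relatively Weakly Convex Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

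\begin{document}
\maketitle

\begin{abstract}
Bregman subgradient methods find an $\eps$-stationary point of a Lipschitz, relatively weakly convex function with $\mathcal O(\eps^{-4})$ oracle calls. This bound involves neither the dimension nor the distance generating function, although the methods use that function at every step. In this paper, we determine what it costs not to know it. With stochastic subgradients, the optimal complexity in dimension $d$ becomes $\widetilde\Theta(d\eps^{-4})$, with matching dependence on the Lipschitz constant, the weak convexity modulus and the initial gap. A factor $d$ remains necessary, up to logarithms, even with exact derivatives of every order. The lower bound is the main result. It rests on a construction that alters a function only where a given method is unlikely to look, and thereby turns short descent steps into descent segments that are nearly $d$ times longer.
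\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}
\min_{x\in\R^d}F(x),
\end{equation}
where $F$ is Lipschitz and possibly nonsmooth, and becomes convex when a multiple of a distance generating function $\omega$ is added. Examples include convex Lipschitz losses with the SCAD penalty, and all Lipschitz difference-of-convex functions with a differentiable concave part. Methods for this class take proximal steps in the Bregman distance
\[
D_\omega(y,x):=\omega(y)-\omega(x)-\langle\nabla\omega(x),y-x\rangle .
\]
One objective is compatible with many choices of $\omega$, so we name the set of all of them.

\begin{definition}[Relative Weak Convexity \citep{zhanghe}]
For $\rho>0$, let $\Omega_\rho(F)$ be the set of continuously differentiable, $1$-strongly convex functions $\omega:\R^d\to\R$ for which $F+\rho\omega$ is convex. We call its members the admissible geometries of $F$.
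\end{definition}

\begin{definition}[Bregman Stationarity Measure \citep{zhanghe}]
Fix $\lambda:=1/(2\rho)$. For $\omega\in\Omega_\rho(F)$, let $\hat x$ be the unique minimizer of $F+\lambda^{-1}D_\omega(\cdot,x)$, and put
\begin{equation}\label{eq:S}
S_\omega(x):=\frac{D_\omega(\hat x,x)+D_\omega(x,\hat x)}{\lambda^2}\ \ge\ \frac{\|x-\hat x\|^2}{\lambda^2}.
\end{equation}
A random point $X$ is $\eps$-stationary in the geometry $\omega$ if $\E S_\omega(X)\le\eps^2$.
\end{definition}

Let $F$ be $L$-Lipschitz with initial gap $\Delta$. When $\omega$ is known, $\mathcal O(L^2\rho\Delta\eps^{-4})$ subgradients suffice to find an $\eps$-stationary point. \citet{zhanghe} proved this for stochastic mirror descent, and \citet{jbz} extended it to nonconvex regularizers and stochastic models. The latter paper also weakens the access to the geometry, by allowing $\omega$ to be sampled.

Nothing about $\omega$ appears in this bound. One may therefore ask whether access to $\omega$ is needed at all. Could a method that sees only $F$, such as a perturbed subgradient method, achieve the same guarantee in every admissible geometry? If not, how many oracle calls is knowledge of the geometry worth? We show that, for stochastic subgradients, it is worth a factor of the dimension, up to logarithms.

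\subsection{Contributions}

We call a method \emph{oblivious} if it receives no information about $\omega$. The results below hold once $d$, $L/\eps$ and $\rho\Delta/\eps^2$ exceed a polylogarithmic threshold.

\begin{itemize}
\item Every oblivious method needs $\widetilde\Omega(dL^2\rho\Delta\eps^{-4})$ stochastic subgradients (Theorem~\ref{thm:lower}). With exact values and derivatives of all orders, it still needs $\widetilde\Omega(d\rho\Delta\eps^{-2})$ calls. In particular, no oblivious method has a dimension-free guarantee that is polynomial in $1/\eps$.

\item Both bounds follow from a reduction that applies to any kind of local information (Lemma~\ref{lem:disguise}). It shows that an oblivious method must find small gradients of low-dimensional functions whose curvature is nearly $\rho d$, although it is only asked for stationarity at the scale $1/\rho$.

\item The stochastic bound is tight. A proximal sampler at temperature of order $\eps^2/(\rho d)$ is $\eps$-stationary in every admissible geometry after $\widetilde{\mathcal O}(dL^2\rho\Delta\eps^{-4})$ calls (Theorem~\ref{thm:upper}).
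\end{itemize}

\subsection{Literature Review and Related Work}

\paragraph{Bregman methods for nonconvex problems.}
The Moreau envelope analysis of \citet{dd} was carried over to Bregman distances by \citet{ddm} and \citet{zhanghe}. The closest work to ours is \citet{jbz}, whose Theorem~2.1(a) treats Lipschitz objectives and whose Section~4 treats sampled geometries. All these Bregman methods solve subproblems built from $\omega$ or from samples of it.

\paragraph{Lower bounds for stationarity.}
Lower bounds are known for smooth problems \citep{cdhs}, smooth stochastic problems \citep{acd} and Euclidean weakly convex problems \citep{lipan}. These problems admit dimension-free methods, so their hard instances cannot give a bound that keeps growing with $d$. In contrast, \citet{ks} show that getting near an approximately stationary point of a general Lipschitz function takes exponentially many calls. Our problem lies between these two cases. From \citet{ks} we take the idea of placing a descent channel where queries are unlikely to land. From \citet{cdhs} we take hidden random directions and the compression of unbounded queries into a ball. Hidden paths in low dimension go back to \citet{vav}; see also \citet{bm}.

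\paragraph{Sampling without log-concavity.}
Our upper bound uses the proximal sampler of \citet{lst}, whose entropy decay was studied by \citet{ccsw}. Fisher information as a stationarity measure for sampling was developed by \citet{bal}, and \citet{cw} bound it along the proximal sampler for smooth potentials. Our inner loop is a version of the first-order rejection sampler with stochastic queries of \citet{ccdr}. The link between these tools and Bregman stationarity is a bound on the divergence of the proximal residual. Related divergence estimates, for directions along the faces of a convex function, appear in \citet{cd}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $B(x,r)$ for the open ball. The number $\clip(a,b)$ is the projection of $a$ onto $[-b,b]$. The letter $C$ denotes absolute constants that may change between occurrences. A tilde on $\mathcal O$, $\Omega$ or $\Theta$ hides a fixed power of
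\[
\ell:=\log\bigl(3+dL^2\rho\Delta\eps^{-4}\bigr).
\]

\section{Lower Bounds for Oblivious Methods}\label{sec:lower}

This section contains the main result. We first fix the oracle model, then describe the hard instances, and finally state the bound and the two lemmas behind it.

\subsection{Preliminaries and Assumptions}

\begin{assumption}\label{as:F}
The function $F:\R^d\to\R$ is $L$-Lipschitz, $F(0)-\inf F\le\Delta$, and $\Omega_\rho(F)\neq\emptyset$.
\end{assumption}

\begin{assumption}\label{as:oracle}
The objective is accessed through one of the following oracles.
\begin{itemize}
\item[\textbf{A1:}] \textbf{Stochastic oracle.} A call at $x$ returns $g(x;\xi)$ for a fresh sample $\xi$, where $\|g(x;\xi)\|\le L$ and $\E_\xi\, g(x;\xi)=\nabla F(x)$ whenever $F$ is differentiable at $x$.
\item[\textbf{A2:}] \textbf{Local oracle.} A call at $x$ returns the germ of $F$ at $x$. This includes the value and all derivatives that exist there.
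\end{itemize}
\end{assumption}

An oblivious method may be randomized and may depend on $d,L,\rho,\Delta,\eps$. It is \emph{$\eps$-accurate} if, on every instance, its output $X$ satisfies
\[
\sup_{\omega\in\Omega_\rho(F)}\E S_\omega(X)\le\eps^2 .
\]
Thus the geometry is arbitrary, but does not depend on the random choices made during the run. Let $\Nst$ and $\Nloc$ be the least worst-case expected number of calls of an $\eps$-accurate oblivious method under A1 and A2, respectively.

\subsection{The Hard Instances}

We start from a function $f$ of a few coordinates whose gradient is hard to make small. Its curvature is nearly $\rho d$, so a given direction may descend only for a distance of about $\eps/(\rho d)$. Such a short descent does not contradict $\eps$-stationarity. For that we need a descent segment of length about $\eps/\rho$ along which $\omega$ has little curvature.

The remaining coordinates provide room for these segments. We cut $\R^d$ into random convex cells, and label each cell with the approximate position of its typical points in the first few coordinates. In the core of a cell we replace $f$ by its linearization at the label. Almost all the volume of a high-dimensional convex set lies within relative distance about $1/d$ of its boundary, so the method is unlikely to query a core. Yet a long descent segment runs from its output into the core of the surrounding cell. Finally, we build an admissible geometry whose large curvature avoids these segments.

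\subsection{Complexity Analysis}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that the following bounds hold whenever $\min\{d,\ L/\eps,\ \rho\Delta/\eps^2\}\ge C\ell^C$.
\begin{itemize}
\item[(a)] \textbf{Stochastic oracle:} $\displaystyle \Nst\ge\frac1{C\ell^C}\cdot\frac{dL^2\rho\Delta}{\eps^4}$.
\item[(b)] \textbf{Local oracle:} $\displaystyle \Nloc\ge\frac1{C\ell^C}\cdot\frac{d\rho\Delta}{\eps^2}$.
\end{itemize}
They remain true if $F$ is required to be $C^\infty$, $\omega$ is required to be $C^2$, and $S_\omega(x)$ is replaced by the smaller quantity $\|x-\hat x\|^2/\lambda^2$.
\end{theorem}

The proof is given in Appendix~\ref{app:lower}. Its main ingredient is the next lemma. In the application, $X_1,\dots,X_n$ are the queries and the output of a method that is run on $f$.

\begin{lemma}\label{lem:disguise}
There is an absolute constant $C_\star$ with the following property. Let $f\in C^\infty(\R^k)$ satisfy $\|\nabla f\|\le G$ and $\|\nabla^2f\|\le\beta$, and regard $f$ as a function of the first $k$ coordinates of $\R^d$. Let $X_1,\dots,X_n$ be random points of $\R^d$ with any joint law, and let $0<\gamma\le G$. Put $\Lambda:=\log(1000nd)$ and $H:=k\lceil\log_2(40kd)\rceil$, and suppose that
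\begin{equation}\label{eq:cond}
d\ge60H\Lambda,\qquad \beta\le\frac{\rho d}{C_\star\sqrt k\,\Lambda}.
\end{equation}
Then there are a function $F\in C^\infty(\R^d)$ and a $C^2$ geometry $\omega\in\Omega_\rho(F)$, both nonrandom, such that $\|\nabla(F-f)\|\le3G$, $|F-f|\le G\gamma/\rho$, and
\[
\PP\Bigl(F=f\text{ near every }X_i,\ \text{ and }\ \frac{\|X_n-\hat X_n\|}{\lambda}\ge\frac{\gamma^2}{C_\star GH}\Bigr)\ \ge\ \PP\bigl(\|\nabla f(X_n)\|\ge\gamma\bigr)-\frac18 .
\]
\end{lemma}

This reduction loses powers of $k$ and of $G/\gamma$. We therefore need a hard function for which both are polylogarithmic in the number of queries. To model noise, the \emph{sign oracle of amplitude $A$} returns a vector with independent coordinates in $\{-A,A\}$ and mean $\nabla f$.

\begin{lemma}\label{lem:maze}
For integers $m\ge3$ and $M\ge1$, there are $k\le Cm^3(m+\log M)$ and a finite family of functions $f\in C^\infty(\R^k)$ with
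\[
\|\nabla f\|\le25m,\qquad\|\nabla^2f\|\le Ckm^2,\qquad f(0)-\inf f\le3\cdot2^m,
\]
such that the following holds. Suppose a randomized method makes at most $2^{m-2}-1$ local calls, or at most $(2^{m-2}-1)M$ calls to the sign oracle of amplitude $25m\sqrt M$. Then for some $f$ in the family, its output $X$ satisfies $\|\nabla f(X)\|\ge1/(512m)$ with probability at least $7/8$.
\end{lemma}

The two lemmas are proved in Appendices~\ref{app:disguise} and~\ref{app:maze}. We next show that part (a) of Theorem~\ref{thm:lower} cannot be improved beyond logarithms.

\section{A Matching Oblivious Method}\label{sec:upper}

The segments in Section~\ref{sec:lower} lead from typical points into sets of small volume. No geometry can compress volume much faster than that construction does. We first state this fact and then turn it into a convergence bound.

\subsection{Preliminaries}

\begin{proposition}\label{prop:div}
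Let Assumption~\ref{as:F} hold, let $\omega\in\Omega_\rho(F)$, and put $v(x):=x-\hat x$.
\begin{itemize}
\item[(a)] The field $v$ is continuous and bounded, and $S_\omega\le4L^2$. Wherever $F$ is differentiable, $\langle\nabla F(x),v(x)\rangle\ge\frac\lambda2S_\omega(x)$.
\item[(b)] Every locally Lipschitz probability density $\mu$ with $\int\|\nabla\mu\|<\infty$ satisfies $-\int\langle\nabla\mu,v\rangle\le d$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:div}. If $e^{-F/\tau}$ is integrable and $\mu\propto e^{-F/\tau}$, the two parts give $\E_\mu S_\omega\le4\rho\tau d$ in every admissible geometry. Sampling from this density is intractable in general, so we use local versions of it. Let $\phi$ be the density of $N(0,\sigma^2I)$, and define
\begin{equation}\label{eq:Q}
\Phi(y):=-\tau\log\int e^{-F(x)/\tau}\phi(x-y)\,dx,\qquad Q_y(x):=e^{(\Phi(y)-F(x))/\tau}\phi(x-y).
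\end{equation}

\subsection{Algorithm OPS}

Algorithm~\ref{alg} alternates a Gaussian step with an approximate draw from $Q_y$.

\begin{algorithm}[ht]
\caption{Oblivious Proximal Sampling (OPS)}\label{alg}
\KwIn{Temperature $\tau>0$ and number of iterations $T$.}
Set $\ell_T:=2\log(3T+1)$ and $\sigma:=\tau/(L\sqrt{10\ell_T})$, and draw $y^0\sim N(0,\sigma^2I)$\;
\For{$j=0,\dots,T-1$}{
\Repeat{the trial is accepted}{
Draw independent $Z,Z'\sim N(0,I)$ and $J\sim\mathrm{Poisson}(2)$\;
For $i=1,\dots,J$, draw $\theta_i$ uniformly from $[0,\pi/2]$ and set
$W_i:=\frac{\pi\sigma}{2\tau}\bigl\langle g\bigl(y^j+\sigma(Z\cos\theta_i+Z'\sin\theta_i);\xi_i\bigr),\ Z'\cos\theta_i-Z\sin\theta_i\bigr\rangle$\;
Accept with probability $\prod_{i\le J}\frac12\bigl(1+\clip(W_i,1)\bigr)$\;
}
Set $x^j:=y^j+\sigma Z$ and draw $y^{j+1}\sim N(x^j,\sigma^2I)$\;
}
\Return{$X$ drawn uniformly from $x^0,\dots,x^{T-1}$.}
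\end{algorithm}

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:F} and~\ref{as:oracle}.A1, Algorithm~\ref{alg} makes at most $15T$ calls in expectation, and
\begin{equation}\label{eq:upper}
\sup_{\omega\in\Omega_\rho(F)}\E S_\omega(X)\le8\rho\tau d+\frac{80L^2\Delta\ell_T}{\tau T}+\frac{82dL^2\ell_T^2}{T}.
\end{equation}
In particular, if $\eps^2\le\min\{L^2,\rho\Delta\}$ and $\tau=\eps^2/(16\rho d)$, the method is $\eps$-accurate for some $T=\widetilde{\mathcal O}(dL^2\rho\Delta\eps^{-4})$. In the range of Theorem~\ref{thm:lower}, therefore,
\[
\Nst=\widetilde\Theta\Bigl(\frac{dL^2\rho\Delta}{\eps^4}\Bigr).
\]
\end{theorem}

The proof, in Appendix~\ref{app:upper}, combines two lemmas. The first concerns the \emph{exact chain}, in which each $x^j$ is drawn exactly from $Q_{y^j}$. The second compares the algorithm with that chain. Both use the assumptions and parameters of the theorem.

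\begin{lemma}\label{lem:exact}
For every $\omega\in\Omega_\rho(F)$, the exact chain satisfies
\[
\frac1T\sum_{j<T}\E S_\omega(x^j)\le8\rho\tau d+\frac{8\tau(\Delta+\tau d\ell_T)}{\sigma^2T}.
\]
\end{lemma}

\begin{lemma}\label{lem:rej}
Given $y^j=y$, the inner loop makes at most $15$ calls in expectation, and the law of $x^j$ is within $4e^{-\ell_T}$ of $Q_y$ in total variation.
\end{lemma}

\begin{remark}
All queries are almost surely points of differentiability, so Theorem~\ref{thm:upper} also bounds $\Nloc$. This matches Theorem~\ref{thm:lower}(b) when $L/\eps$ is polylogarithmic. In general the two bounds on $\Nloc$ differ by a factor $L^2/\eps^2$, and we do not close this gap.
\end{remark}

\section{Conclusion}

For Lipschitz, relatively weakly convex objectives with bounded stochastic subgradients, not knowing the distance generating function raises the cost of Bregman stationarity from $\mathcal O(L^2\rho\Delta\eps^{-4})$ to $\widetilde\Theta(dL^2\rho\Delta\eps^{-4})$. The dimension-free rates of Bregman methods thus rely on information in $\omega$ that local queries of $F$ cannot replace. Two questions remain open: the exact dependence on $\eps$ for noiseless oracles, and the complexity when $F$ is Lipschitz only relative to the unknown geometry.

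\appendix

\section{Gluing Local Geometries}

The following lemma assembles one geometry from functions that convexify the objective only on separated convex sets. Its last step uses the standard regularized maximum.

\begin{lemma}\label{lem:glue}
Let $\Psi\in C^2(\R^d)$ have Hessian bounded below. Let $K_1,\dots,K_p$ be nonempty compact convex sets, and suppose there are affine functions $a_i$ with $a_i>a_j$ on $K_i$ for all $j\ne i$. Let $h_i\in C^2(\R^d)$ be convex, with $\nabla^2(\Psi+h_i)\succeq0$ on an open set $V_i\supset K_i$. Then there is a convex $h\in C^2(\R^d)$ such that $\Psi+h$ is convex and each $h-h_i$ is affine on a neighborhood of $K_i$.
\end{lemma}

\begin{proof}
Fix $i$. Every point outside $V_i$ lies in the exterior of some open ball containing $K_i$, and one such exterior covers all but a compact set. By compactness, there are finitely many balls $B(b_\nu,R_\nu)\supset K_i$ and a number $c>0$ such that
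\[
\sum_\nu\bigl(\|x-b_\nu\|^2-R_\nu^2\bigr)_+^2\ge c\qquad\text{for all }x\notin V_i .
\]
The function $\chi_i:=\sum_\nu(\|\cdot-b_\nu\|^2-R_\nu^2)_+^3$ is convex and $C^2$. It vanishes near $K_i$, and $\nabla^2\chi_i\succeq6cI$ outside $V_i$. Put $\tilde h_i:=h_i+M_1\chi_i+M_2a_i$. For large $M_1$, all the functions $\tilde h_i$ and $\Psi+\tilde h_i$ are convex on $\R^d$. For large $M_2$, we also have $\tilde h_i>\tilde h_j+2$ on $K_i$, and hence near $K_i$, for all $j\neq i$.

Let $\zeta_1,\dots,\zeta_p$ be independent, with a smooth even density supported in $[-1,1]$. Define $h(x):=\E\max_i(\tilde h_i(x)+\zeta_i)$. This is a smooth function of $(\tilde h_1,\dots,\tilde h_p)$, so it is $C^2$. Both $h$ and $\Psi+h=\E\max_i(\Psi+\tilde h_i+\zeta_i)$ are convex. Near $K_i$ we have $h=\tilde h_i=h_i+M_2a_i$.
\end{proof}

\section{Proof of Results in Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:disguise}}\label{app:disguise}

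\begin{proof}
Set
\[
d_0:=\Bigl\lfloor\frac{d-k}H\Bigr\rfloor,\qquad\eta:=\frac{3\Lambda}{d_0},\qquad r:=\frac{\gamma}{10^4\rho H},\qquad\delta:=2\sqrt k\,\eta r .
\]
By \eqref{eq:cond},
\begin{equation}\label{eq:small}
d_0\ge\frac d{2H}\ge30\Lambda,\qquad\frac3d\le\eta\le\frac1{10},\qquad\beta\delta\le\frac{12\sqrt k\,\Lambda H\beta r}{d}\le\frac\gamma{C_\star}.
\end{equation}
Write $x=(u,z_1,\dots,z_H,z')$ with $u\in\R^k$ and $z_j\in\R^{d_0}$. The leftover coordinates $z'$ play no role. Choose $R_0$ such that $\max_i\|X_i\|<R_0$ with probability at least $0.99$.

\medskip\noindent\emph{Step 1: random convex cells.}
We draw the following objects independently of each other and of the $X_i$. The first is a uniformly shifted grid of cubes of side $200kr$ in $\R^k$, of which we keep the cubes that meet $B(0,R_0)$. The others are Poisson processes $P_j^+$ and $P_j^-$ on $B(0,R_0+3r)\subset\R^{d_0}$, for $1\le j\le H$. Their intensity is one point per volume of a ball of radius $r$.

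These objects define a finite decision tree with levels $0,\dots,H$. Each choice has a score that is affine in $x$.
\begin{itemize}
\item At level $0$ one chooses a cube, which becomes the current box. The cube with center $b$ has score $2\langle b,u\rangle-\|b\|^2$.
\item At level $j\ge1$, let $i\in\{1,\dots,k\}$ satisfy $i\equiv j\pmod k$, and let $\theta$ be the midpoint of the current box in coordinate $i$. One chooses a sign $\varsigma$ and a site $p\in P_j^\varsigma$, with score
\[
\varsigma r(u_i-\theta)+\|z_j\|^2-\|z_j-p\|^2 .
\]
The box is replaced by its upper half in coordinate $i$ if $\varsigma=+$, and by its lower half otherwise.
\end{itemize}
The \emph{cell} $\cC$ of a leaf is the set of $x$ at which every choice leading to that leaf scores strictly more than its alternatives. Its \emph{label} $c\in\R^k$ is the center of the final box. The cells are disjoint, open and convex.

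\medskip\noindent\emph{Step 2: the cell of a fixed point.}
Fix $x$ with $\|x\|<R_0$. We claim that:
\begin{itemize}
\item[(i)] except with probability $4He^{-\Lambda}$, the point $x$ lies in a cell whose label satisfies $\|u-c\|\le\delta$;
\item[(ii)] except with additional probability $He^{-\Lambda}+0.01$, this cell contains a ball $B(x^\circ,r/100)$, where $x^\circ$ has the same $u$-part as $x$ and $\|x^\circ-x\|^2\le4Hr^2$.
\end{itemize}

Ties at $x$ have probability zero, and level $0$ selects the cube containing $u$. The distance from $z_j$ to $P_j^\pm$ is below $re^{-\Lambda/d_0}$ with probability at most $e^{-\Lambda}$. It is above $re^{\Lambda/d_0}\le2r$ with probability $\exp(-e^\Lambda)\le e^{-\Lambda}$. Exclude these $4H$ events. At each level, the two squared distances then differ by at most $2r^2\sinh(2\Lambda/d_0)\le2\eta r^2$. Hence the winning sign satisfies
\begin{equation}\label{eq:sign}
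\varsigma(u_i-\theta)\ge-\eta r .
\end{equation}
It follows that $u$ is within $\eta r$ of the final box in each coordinate. That box has half-side $100kr\,2^{-H/k}\le2.5r/d\le\eta r$. This proves (i).

Let $p_j$ be the winning site at level $j$, so that $\|z_j-p_j\|\le re^{\Lambda/d_0}$. Consider pairs of distinct sites $p,p'\in P_j^+\cup P_j^-$ with $\|p-z_j\|\le re^{\Lambda/d_0}$ and $\|p'-p\|\le r/2$. Their expected number is at most $4e^\Lambda2^{-d_0}\le e^{-\Lambda}$. Also, $u$ is within $r$ of the boundary of its cube with probability at most $0.01$. Exclude these events, and put $x^\circ:=(u,p_1,\dots,p_H,z')$.

On $B(x^\circ,r/100)$, level $0$ selects the same cube. At level $j$, by \eqref{eq:sign}, the choice made at $x$ beats every alternative on this ball by at least
\[
(0.49r)^2-(0.01r)^2-2r^2(\eta+0.01)\ge0.02r^2 .
\]
This proves (ii).

We have $5nHe^{-\Lambda}\le0.01$. By Fubini's theorem, we can therefore fix a tree for which, with probability at least $0.97$, property (i) holds at all the $X_i$ and (ii) holds at $X_n$. Let $\mathcal E$ be the intersection of this event with $\{\|\nabla f(X_n)\|\ge\gamma\}$.

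\medskip\noindent\emph{Step 3: linearizing inside the cells.}
Let $\chi$ be a smooth radial cutoff, with a fixed profile, that equals $1$ on $B(0,2)$ and $0$ outside $B(0,3)$. For a label $c$, let $f_c(u):=f(c)+\langle\nabla f(c),u-c\rangle$, and put
\[
\psi_c(u):=f_c(u)+\chi\Bigl(\frac{u-c}\delta\Bigr)\bigl(f(u)-f_c(u)\bigr).
\]
By Taylor's theorem, there is an absolute constant $C_1\ge1$ such that
\begin{equation}\label{eq:psi}
\|\nabla\psi_c-\nabla f(c)\|\le C_1\beta\delta,\qquad\|\nabla^2\psi_c\|\le C_1\beta\,\mathbf 1_{B(c,3\delta)}.
\end{equation}
The convex function $h_c(u):=32C_1\beta\delta\sqrt{\delta^2+\|u-c\|^2}$ is $32C_1\beta\delta$-Lipschitz, and its Hessian is at least $C_1\beta I$ on $B(c,3\delta)$. So $\psi_c+h_c$ is convex.

Take $C_\star:=\max\{260C_1,\,2\cdot10^7\}$. By \eqref{eq:small} and \eqref{eq:psi}, the difference $\psi_c-f$ is $3G$-Lipschitz. It vanishes on $B(c,2\delta)$. For $x$ in a cell $\cC$ with label $c$, define
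\[
\dep(x):=\min\{r,\ \operatorname{dist}(x,\R^d\setminus\cC)\},\qquad q(x):=\clip\bigl(\psi_c(u)-f(u),\ 3G\dep(x)\bigr).
\]
Put $q:=0$ outside the cells. The function $q$ is $3G$-Lipschitz on each cell and tends to zero at its boundary. Hence it is $3G$-Lipschitz on $\R^d$, and $|q|\le3Gr\le G\gamma/\rho$. By (i), on $\mathcal E$ it vanishes near every $X_i$.

Since $\dep$ is concave on $\cC$, the set
\[
U_\cC:=\{x\in\cC:\ \|u-c\|<2\delta+\dep(x)\}
\]
is open and convex. On this set $|\psi_c-f|\le3G(\|u-c\|-2\delta)_+\le3G\dep(x)$, so that
\begin{equation}\label{eq:core}
f+q=\psi_c\quad\text{on }U_\cC .
\end{equation}

On $\mathcal E$, let $x:=X_n$, and let $\cC$ and $c$ be its cell and label. Then $\|\nabla f(c)\|\ge\gamma-\beta\delta>0$. Obtain $x^*$ from $x^\circ$ by moving the $u$-part a distance $r/200$ in the direction $-\nabla f(c)$. By (ii), $\dep(x^*)\ge r/200$. For $s\in[0,1]$, the point $x+s(x^*-x)$ has depth at least $sr/200$ by concavity, and its $u$-part is within $\delta+sr/200$ of $c$. Hence the segment $[x,x^*]$ lies in $U_\cC$.

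\medskip\noindent\emph{Step 4: the objective and the geometry.}
There are finitely many nonempty sets $U_\cC$. Choose nonempty compact convex sets $K_\cC\subset U_\cC$ so large that $[x,x^*]\subset K_\cC$ on $\mathcal E$, except with probability $0.01$. Choose bounded open sets $V_\cC\supset K_\cC$ whose closures lie in $U_\cC$.

Let $F:=f+q_\sigma$, where $q_\sigma$ is a mollification of $q$ at radius $\sigma$. Then $F$ is smooth, has bounded Hessian, and satisfies the stated bounds on $F-f$. By \eqref{eq:core}, $F\to\psi_c$ in $C^2(V_\cC)$ as $\sigma\to0$. Fix $\sigma$ so small that
\begin{equation}\label{eq:moll}
|F-\psi_c|\le\frac{\gamma r}{2000},\qquad\|\nabla^2(F-\psi_c)\|\le\rho\qquad\text{on every }V_\cC,
\end{equation}
and so small that $F=f$ near every $X_i$ on $\mathcal E$, except with probability $0.01$.

For a leaf with cell $\cC$, let $a_\cC$ be the sum of the scores along its path, with weight $\epsilon^j$ at level $j$. Suppose the paths of $\cC$ and $\cC'$ first differ at level $j$. Their scores at earlier levels are identical. On the compact set $K_\cC$, the level-$j$ score of $\cC$ exceeds that of $\cC'$ by a positive margin, and the later scores are bounded. So $a_\cC>a_{\cC'}$ on $K_\cC$ for all pairs, once $\epsilon>0$ is small.

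By \eqref{eq:moll} and the convexity of $\psi_c+h_c$, Lemma~\ref{lem:glue} applies to $\Psi:=F+\frac\rho2\|\cdot\|^2$, the sets $K_\cC$ and the functions $h_c$. With the resulting $h$, put
\[
\omega:=\tfrac12\|\cdot\|^2+h/\rho\ \in\ \Omega_\rho(F).
\]

\medskip\noindent\emph{Step 5: the output is not stationary.}
Work on $\mathcal E$ with the two exceptional events of Step~4 removed. What remains has probability at least $\PP(\|\nabla f(X_n)\|\ge\gamma)-0.05$. By \eqref{eq:psi} and \eqref{eq:moll},
\[
F(x^*)-F(x)\le\frac r{200}\bigl(-\gamma+2C_1\beta\delta\bigr)+\frac{\gamma r}{1000}.
\]
The function $h-h_c$ is affine near $K_\cC$, and $\|x^*-x\|^2\le5Hr^2$. Therefore
\[
\frac1\lambda D_\omega(x^*,x)=\rho\|x^*-x\|^2+2D_{h_c}(u^*,u)\le\frac{\gamma r}{2000}+\frac r{200}\cdot128C_1\beta\delta .
\]
Since $130C_1\beta\delta\le\gamma/2$, adding the two bounds gives
\[
F(\hat x)\le F(x^*)+\frac1\lambda D_\omega(x^*,x)\le F(x)-\frac{\gamma r}{1000}.
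\]
As $F$ is $4G$-Lipschitz, we conclude that $\|x-\hat x\|/\lambda\ge\rho\gamma r/(2000G)\ge\gamma^2/(C_\star GH)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:maze}}\label{app:maze}

\begin{proof}
\emph{Step 1: construction.}
Put $\alpha:=1/(8m)$ and $\kappa:=1/(64m)$. We call the integers $t\in\{1,\dots,2^m-1\}$ \emph{keys}. Let $s=s(t)$ be the largest power of two dividing $t$, and let $I_t:=[t-s,t+s]$. These are the dyadic subintervals of $[0,2^m]$ of length at least two.

Split $\R^k$ into $4m$ blocks of dimension $k_0$, to be chosen in Step~4. Assign key $t$ to the block $b(t):=(s,\ t/s\bmod8)$, and write $s_b$ for the common value of $s$ in block $b$. Distinct keys of block $b$ differ by at least $8s_b$. Draw independent vectors $e_t$ uniformly from $\{\pm k_0^{-1/2}\}^{k_0}$.

For $y\in\R^k$, put $w_t:=\langle e_t,y_{b(t)}\rangle$. Define $\Pi_{[a-1,a]}:=a$ for integers $1\le a\le2^m$, and recursively
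\begin{equation}\label{eq:Pi}
\Pi_{I_t}:=\min\Bigl\{\Pi_{[t,t+s]},\ \ t+w_t-3\alpha s,\ \ \max\bigl\{\Pi_{[t-s,t]},\ t+3w_t/\alpha-6s\bigr\}\Bigr\}.
\end{equation}
The function $\Pi:=\Pi_{[0,2^m]}$ measures progress. The first affine term reveals $e_t$ when progress approaches $t$. The second lets a large $w_t$ stand in for the whole left half of $I_t$, whose blocks can then be reused.

The function $\Pi$ is $(3/\alpha)$-Lipschitz. Let $\widetilde\Pi$ be its convolution with a smooth probability density that is supported in $B(0,\alpha/6)$ and whose gradient has $L^1$ norm at most $12k/\alpha$. A mollified uniform density on $B(0,\alpha/12)$ has these properties. Define
\[
p_b:=\frac{u_b}{\sqrt{16s_b^2+\|u_b\|^2}},\qquad y(u):=(4s_bp_b)_b,\qquad f(u):=-\widetilde\Pi(y(u))+\kappa\sum_b\sqrt{16s_b^2+\|u_b\|^2}.
\]
The map $y$ is $1$-Lipschitz, and its second derivative is bounded by an absolute constant. This gives $\|\nabla f\|\le25m$ and $\|\nabla^2f\|\le Ckm^2$.

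On the ball $\cB(u):=B(y(u),\alpha/6)$ we have $|w_t|\le4s+\alpha/6$. Induction in \eqref{eq:Pi} shows that, on this ball,
\begin{equation}\label{eq:range}
t-5s\le\Pi_{I_t}\le t+s,\qquad\Pi_{[t-s,t]}\ge t-3s .
\end{equation}
In particular $-2^{m+1}\le\Pi\le2^m$. The sum in the definition of $f$ is smallest at $u=0$, so $f(0)-\inf f\le3\cdot2^m$.

\medskip\noindent\emph{Step 2: if $\Pi<2^m$ on $\cB(u)$, then $\|\nabla f(u)\|\ge1/(512m)$.}
At almost every point of $\cB(u)$, the constants and affine terms in the formula for $\Pi$ take distinct values. One of them is then \emph{active}: its value is passed up through all the enclosing minima and maxima, and it coincides with $\Pi$ nearby.

The constant $2^m$ is not active, by assumption. A constant $t<2^m$ occurs in the left half of $I_t$. To be passed through \eqref{eq:Pi}, it would need both $w_t\ge3\alpha s$ and $w_t\le2\alpha s$, which is impossible. So the active term belongs to some key $t$, and $\nabla\Pi$ is $e_t$ or $3e_t/\alpha$, placed in block $b(t)$.

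By \eqref{eq:range}, the active value lies in $[t-5s,t+s]$. This has two consequences. First, $w_t\le s+3\alpha s$ at the point in question. So $w_t\le2s$ at the center $y(u)$, which means $\langle e_t,p_{b(t)}\rangle\le1/2$. Second, $\Pi$ varies by at most $1$ on $\cB(u)$, so two keys with the same $s$ that are both active somewhere in $\cB(u)$ differ by at most $7s$. Each block therefore has at most one such key.

By averaging, block $b$ of $\nabla\widetilde\Pi(y(u))$ is $c_b$ times the vector of its active key, where $c_b\ge0$ and $\sum_bc_b\ge1$. Choose a block with $c_b\ge1/(4m)=16\kappa$, and let $e$ be that vector. Put $p:=p_b$, $\vartheta:=\langle e,p\rangle\le1/2$ and $\varrho:=1-\|p\|^2$. Then
\[
\nabla_bf(u)=\kappa p-c_b\sqrt\varrho\,(e-\vartheta p),\qquad\langle e-\vartheta p,\,e-p\rangle=1-\vartheta^2-\vartheta\varrho\ge\varrho/2,
\]
where we used $1-\vartheta^2\ge\varrho$. It follows that
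\[
\langle\nabla_bf(u),\,p-e\rangle\ge\kappa\bigl(\tfrac12-\varrho+8\varrho^{3/2}\bigr)\ge\kappa/4 .
\]
The last inequality is checked separately for $\varrho\le1/4$ and $\varrho\ge1/4$. Since $\|p-e\|\le2$, we get $\|\nabla f(u)\|\ge\kappa/8$, as claimed.

\medskip\noindent\emph{Step 3: later keys are invisible.}
Say that $u$ \emph{misses} the key $t$ if $|\langle e_t,p_{b(t)}\rangle|<\alpha/8$. In that case $|w_t|<\alpha s$ on $\cB(u)$, and so
\begin{equation}\label{eq:miss}
t-4\alpha s<t+w_t-3\alpha s<t,\qquad t+3w_t/\alpha-6s<t-3s .
\end{equation}
By induction, if $u$ misses all keys in the interior of a dyadic interval $I$, then $\Pi_I\ge\min I$ on $\cB(u)$.

Call an odd key a \emph{checkpoint} if it lies in none of the intervals $[t-4\alpha s(t),t)$. These intervals contain at most $4\alpha\sum_ts(t)=2^{m-2}$ integers in total. So there are checkpoints $a_1<\dots<a_N$ with $N:=2^{m-2}$.

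For a checkpoint $a$, define $\Pi^a$ by the recursion \eqref{eq:Pi}, except that $\Pi^a_{I_t}:=\Pi^a_{[t-s,t]}$ whenever $a\in I_t$ and $a<t$. Define $f^a$ from $\Pi^a$ as $f$ was defined from $\Pi$. Then $f^a$ depends only on the vectors $e_t$ with $t\le a$, and $\|\nabla f^a\|\le25m$.

Suppose that $u$ misses all keys $t\ge a$. We show, from the smallest interval upward, that $\Pi_{I_t}=\Pi^a_{I_t}\le a$ on $\cB(u)$ whenever $a\in I_t$.
\begin{itemize}
\item If $t=a$, the two formulas agree, and \eqref{eq:miss} gives the bound.
\item If $t<a$, all entries of \eqref{eq:Pi} agree, and the right half has value at most $a$.
\item If $t>a$, the left half has value in $[t-3s,a]$, so it attains the inner maximum by \eqref{eq:miss}. The right half has value at least $t>a$. The first affine term exceeds $t-4\alpha s$, which exceeds $a$ because $a$ is a checkpoint. Hence $\Pi_{I_t}$ equals the value of the left half.
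\end{itemize}
Missing a key is an open condition, so $f=f^a$ near $u$. Moreover, $\Pi\le a<2^m$ on $\cB(u)$, and Step~2 applies at $u$.

\medskip\noindent\emph{Step 4: the query bound.}
Divide the calls into $N-1$ phases, of one call each for the local oracle and $M$ calls each for the sign oracle. Regard the output as the first query of phase $N$. Consider the modified run in which phase $i$ is answered using $f^{a_i}$. Say that a query of phase $i$ is \emph{lucky} if it fails to miss some key $t\ge a_i$.

Fix a query of phase $i$, and replace the earlier answers within that phase, if any, by uniform random signs of the same amplitude. The query is then independent of $(e_t)_{t\ge a_i}$. By Hoeffding's inequality it is lucky with probability at most $\pi_0:=2^{m+1}\exp(-k_0\alpha^2/128)$.

Conditionally on the keys and the past, the likelihood ratio of one answer with respect to uniform signs has second moment
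\[
\prod_{j\le k}\Bigl(1+\frac{(\partial_jf^{a_i})^2}{(25m)^2M}\Bigr)\le\exp(1/M).
\]
At most $M$ answers were replaced. By the Cauchy--Schwarz inequality, the query is lucky in the modified run with probability at most $\sqrt{3\pi_0}$. For $k_0:=\lceil Cm^2(m+\log M)\rceil$ with $C$ large, we have $NM\sqrt{3\pi_0}\le1/8$.

By Step~3, the true and modified runs can be coupled to agree until the first lucky query. If there is none, the output satisfies $\|\nabla f\|\ge1/(512m)$. This has probability at least $7/8$, and averaging over $(e_t)$ gives a fixed $f$ with the same property.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $P:=C_0\ell^7$, where $C_0\ge1$ is chosen below. By taking the constant in the theorem large, we may assume that $d\ge P$, $L\ge8P^3\eps$ and $\rho\Delta\ge64P^7\eps^2$. Put
\[
m:=\Bigl\lfloor\log_2\frac{d\rho\Delta}{8P^7\eps^2}\Bigr\rfloor\ge3,\qquad M:=\Bigl\lfloor\frac{L^2}{64P^6\eps^2}\Bigr\rfloor\ge1 .
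\]
Let $n_0:=(2^{m-2}-1)M$ in case (a) and $n_0:=2^{m-2}-1$ in case (b), and let $n:=n_0+1$.

Each of $m$, $\log M$, $\log d$ and $\log n$ is at most $2\ell$. In Lemmas~\ref{lem:disguise} and~\ref{lem:maze} we therefore have $k=\mathcal O(\ell^4)$, $H=\mathcal O(\ell^5)$ and $\Lambda=\mathcal O(\ell)$, with constants independent of $C_0$. For a member $f_0$ of the family in Lemma~\ref{lem:maze}, put $f_1:=512mf_0$. Choose $C_0$ so large that $P\ge\max\{60H\Lambda,\,C_\star\sqrt k\Lambda,\,C_\star H\}$, that
\[
\|\nabla f_1\|\le P,\qquad\|\nabla^2f_1\|\le P,\qquad f_1(0)-\inf f_1\le P2^m,
\]
and that the correspondingly scaled sign oracle has norm at most $P\sqrt M$. Now rescale:
\[
\gamma:=2P^2\eps,\qquad\nu:=\frac{\rho d}{P^2},\qquad f(u):=\frac{\gamma^2}\nu f_1\Bigl(\frac{\nu u}\gamma\Bigr).
\]
This function satisfies the hypotheses of Lemma~\ref{lem:disguise} with $G:=P\gamma$ and $\beta:=\rho d/P$. Its gap is at most $\gamma^2P2^m/\nu\le\Delta/2$.

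Suppose an $\eps$-accurate oblivious method makes at most $n_0/4$ calls in expectation on every instance. Truncate it after $n_0$ calls, returning $0$ if it has not stopped, and pad shorter runs with dummy queries. By Lemma~\ref{lem:maze}, we can choose $f$ so that the output of the truncated method on $f$ satisfies $\|\nabla f\|\ge\gamma$ with probability at least $7/8$. Apply Lemma~\ref{lem:disguise} to the queries and the output of this run, obtaining $F$ and $\omega$.

The function $F$ satisfies Assumption~\ref{as:F}, because $4G=8P^3\eps\le L$ and
\[
F(0)-\inf F\le\frac\Delta2+\frac{2G\gamma}\rho=\frac\Delta2+\frac{8P^5\eps^2}\rho\le\Delta .
\]
In case (a), let the oracle for $F$ return the sign oracle answer for $f$, padded with zeros, plus $\nabla(F-f)(x)$. This is unbiased, and its norm is at most $G\sqrt M+3G\le4G\sqrt M\le L$.

In both cases, the oracles for $F$ and $f$ agree at every point near which $F=f$. Couple the two runs by using the same randomness. With probability at least $3/4$ they coincide, and their output $X$ satisfies
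\[
\frac{\|X-\hat X\|}\lambda\ge\frac{\gamma}{C_\star PH}\ge2\eps .
\]
By Markov's inequality, truncation affects the run on $F$ with probability at most $1/4$. So the original method has $\E\|X-\hat X\|^2/\lambda^2\ge2\eps^2$, which contradicts its accuracy by \eqref{eq:S}. Hence the complexity is at least $n_0/4$, and both bounds follow from the definitions of $m$ and $M$.
\end{proof}

\section{Proof of Results in Section~\ref{sec:upper}}

\subsection{Proof of Proposition~\ref{prop:div}}\label{app:div}

\begin{proof}
Put $h:=2\rho\omega$ and $\varphi:=F+h=(F+\rho\omega)+\rho\omega$. The function $\varphi$ is strongly convex, so its conjugate $\varphi^*$ is finite and $C^1$. The optimality condition for $\hat x$ is $\nabla h(x)\in\partial\varphi(\hat x)$, that is,
\[
\hat x=\nabla\varphi^*(\nabla h(x)).
\]
Thus $v$ and $S_\omega$ are continuous. If $F$ is differentiable at $x$, monotonicity of $\partial(F+\rho\omega)$ gives
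\[
\langle\nabla F(x),v(x)\rangle=\langle\nabla\varphi(x)-\nabla h(x),x-\hat x\rangle\ge\rho\langle\nabla\omega(x)-\nabla\omega(\hat x),x-\hat x\rangle=\tfrac\lambda2S_\omega(x).
\]
Together with $\|v\|\le\lambda\sqrt{S_\omega}$, this yields $S_\omega\le4L^2$ and $\|v\|\le2\lambda L$ almost everywhere. By continuity these bounds hold everywhere, which proves (a).

For (b), let $h_\epsilon$ and $\varphi^*_\epsilon$ be mollifications of $h$ and $\varphi^*$, and put $v_\epsilon(x):=x-\nabla\varphi^*_\epsilon(\nabla h_\epsilon(x))$. A product of two positive semidefinite matrices has nonnegative trace, so $\operatorname{div}v_\epsilon\le d$. Hence $-\int\langle\nabla\zeta,v_\epsilon\rangle\le d\int\zeta$ for every compactly supported Lipschitz function $\zeta\ge0$. Since $v_\epsilon\to v$ locally uniformly, the same holds for $v$. Take $\zeta(x):=\mu(x)\min\{1,(2-\|x\|/R)_+\}$ and let $R\to\infty$, using that $v$ is bounded.
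\end{proof}

\subsection{Proof of Lemma~\ref{lem:exact}}

\begin{proof}
Put $t:=\sigma^2/\tau$, so that $tL\le\sigma$. Almost everywhere,
\begin{equation}\label{eq:gradQ}
-\tau\nabla Q_y(x)=\bigl(\nabla F(x)+(x-y)/t\bigr)Q_y(x).
\end{equation}
By Jensen's inequality, $\inf F\le\Phi(y)\le\E F(y+\sigma Z)\le F(y)+L\sigma\sqrt d$. So the densities $Q_y$ are uniformly bounded and have Gaussian tails. Integrating \eqref{eq:gradQ} against $x-y$ shows that $a^2:=\int\|x-y\|^2Q_y$ satisfies $a^2\le\sigma^2d+\sigma a$. Hence $a\le2\sigma\sqrt d$, and
\begin{equation}\label{eq:moment}
(\E\|y^j\|^2)^{1/2}\le(3j+1)\sigma\sqrt d .
\end{equation}

Let $\nu_j$ and $\mu_j$ be the densities of $y^j$ and $x^j$. They are bounded and have finite second moments, so the free energies
\[
A_j:=\E[\Phi(y^j)+\tau\log\nu_j(y^j)],\qquad B_j:=\E[F(x^j)+\tau\log\mu_j(x^j)]
\]
are finite. By \eqref{eq:Q}, their differences are relative entropies of joint densities:
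\begin{align*}
A_j-B_j&=\tau\operatorname{KL}\bigl(\nu_j(y)Q_y(x)\,\big\|\,\mu_j(x)\phi(y-x)\bigr),\\
B_j-A_{j+1}&=\tau\operatorname{KL}\bigl(\mu_j(x)\phi(y-x)\,\big\|\,\nu_{j+1}(y)Q_y(x)\bigr)\ge0 .
\end{align*}
A law with mean $x+b$ has relative entropy at least $\|b\|^2/(2\sigma^2)$ with respect to $N(x,\sigma^2I)$. Apply this to the conditional law of $y^j$ given $x^j$. For $b_j:=\E[y^j-x^j\mid x^j]$ we obtain
\begin{equation}\label{eq:drift}
\E\|b_j\|^2\le2t(A_j-B_j)\le2t(A_j-A_{j+1}).
\end{equation}

Next apply Proposition~\ref{prop:div} with $\mu=Q_y$, use \eqref{eq:gradQ}, and average over $y=y^j$. This gives
\[
\frac\lambda2\E S_\omega(x^j)\le\tau d+\frac1t\E\langle b_j,v(x^j)\rangle\le\tau d+\frac\lambda4\E S_\omega(x^j)+\frac\lambda{t^2}\E\|b_j\|^2,
\]
where the last step uses $\|v\|\le\lambda\sqrt{S_\omega}$. By \eqref{eq:drift},
\[
\E S_\omega(x^j)\le8\rho\tau d+\frac8t(A_j-A_{j+1}).
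\]
Gaussians maximize entropy for a given second moment. So by \eqref{eq:moment}, the entropy of $y^T$ exceeds that of $y^0$ by at most $d\log(3T+1)$. Therefore
\[
A_0-A_T\le\Delta+L\sigma\sqrt{2d}+\tau d\log(3T+1)\le\Delta+\tau d\ell_T .
\]
Summing over $j$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rej}}

\begin{proof}
Let $W$ be distributed as one of the $W_i$. Put $w:=\E[W\mid Z,Z']$ and $\bar w:=\E[\clip(W,1)\mid Z,Z']$. By the Poisson generating function, a trial is accepted with conditional probability $e^{\bar w-1}\ge e^{-2}$. Wald's identity then bounds the expected number of calls by $2e^2<15$. The accepted pair has density proportional to $e^{\bar w}$ with respect to the law of $(Z,Z')$.

For each $\theta$, the vectors $Z\cos\theta+Z'\sin\theta$ and $Z'\cos\theta-Z\sin\theta$ are independent standard Gaussians. By Fubini's theorem, $F$ is almost surely differentiable at almost every point of the queried arc. Integrating along the arc gives
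\[
w=\frac{F(y+\sigma Z')-F(y+\sigma Z)}\tau .
\]
So under the density proportional to $e^w$, the point $y+\sigma Z$ has law exactly $Q_y$.

Conditionally on the angle, the query point and the oracle answer, $W$ is a centered Gaussian with variance at most $\pi^2\sigma^2L^2/(4\tau^2)\le s^2:=1/(4\ell_T)$. By Jensen's inequality and the Gaussian tail bound,
\[
\E e^w\ge1,\qquad\E e^{2w}\le e^{2s^2}\le e,\qquad\E(w-\bar w)^2\le\E(|W|-1)_+^2\le4s^2e^{-1/(2s^2)}\le e^{-2\ell_T}.
\]
The total variation distance between the two reweighted laws is at most
\[
\frac{\E|e^w-e^{\bar w}|}{\E e^w}\le\E\bigl[|w-\bar w|\max\{e^w,e\}\bigr]\le\sqrt{e+e^2}\;e^{-\ell_T}\le4e^{-\ell_T}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
By Lemma~\ref{lem:rej}, the algorithm makes at most $15T$ calls in expectation. It can also be coupled to agree with the exact chain except with probability $4Te^{-\ell_T}$. Since $0\le S_\omega\le4L^2$, the expectations of $S_\omega(X)$ under the two differ by at most $16L^2T/(3T+1)^2\le2L^2/T$. Adding this to the bound of Lemma~\ref{lem:exact} and substituting $\sigma^2=\tau^2/(10L^2\ell_T)$ gives \eqref{eq:upper}.

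For $\tau=\eps^2/(16\rho d)$, the first term of \eqref{eq:upper} equals $\eps^2/2$. If $\eps^2\le\rho\Delta$, the other two terms are at most $CdL^2\rho\Delta\ell_T^2/(\eps^2T)$. This is at most $\eps^2/2$ for some $T=\mathcal O(dL^2\rho\Delta\eps^{-4}\ell^2)$. The matching lower bound on $\Nst$ is Theorem~\ref{thm:lower}(a).
\end{proof}

\end{document}
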